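\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\err}{\mathit{err}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\load}{\mathit{load}}
\newcommand{\Skip}{\mathit{skip}}
\newcommand{\Tick}{\mathit{tick}}
\newcommand{\Close}{\textsc{Close}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\may}[1]{\langle #1\rangle}

\begin{document}
\mainmatter
\title{Repairing $\mu$-calculus certificates with few wrong moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that a nearly correct certificate for a $\mu$-calculus property
can be turned into a correct one at a cost that depends on how wrong it
is. The input is a finite parity game with $m$ moves and a guessed
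positional strategy. Suppose that some positional winning strategy
departs from the guess, along every single play, in at most $k$ distinct
positions lying on cycles of that strategy. If the number of priorities is
bounded, then a positional winning strategy can be computed
deterministically in time $(k+1)\,m^{1+o(1)}$, without knowing which moves
are wrong. For formulas $\phi$ of bounded alternation depth over finite
systems $T$ this gives time $(k+1)(|T||\phi|)^{1+o(1)}$, which interpolates
between the cost of checking a certificate and the cost of model checking
from scratch. For priorities up to $2h$ the bound has the additional factor
$h^3\binom{\lfloor\log(k+1)\rfloor+h}{h}$. When $k\geq1$ bounds the total
number of wrong entries and $h$ is fixed, an elementary algorithm takes
time $O(km\log^{h+2}m)$.
\end{abstract}

\section{Introduction}

We study what can be done with a certificate for a $\mu$-calculus model
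checking problem when the certificate is almost right.

Hofmann and Rue{\ss}~\cite{HR} use winning strategies in the model
checking game as certificates. They obtain them by instrumenting fixpoint
iteration, and validate them with a small checker based on strongly
connected components. The attraction of this scheme is that checking is
much cheaper than solving. In a parity game with $n$ positions, $m$ moves
and $d$ priorities, a positional strategy is checked in time
$O(m\log d)$~\cite{KKV}. Solving the game takes time $nm\log^{O(1)}n$ for
bounded $d$~\cite{JL}, and on sparse graphs we know of no bound
$O(n^{2-\epsilon})$ even for two priorities~\cite{CH}.

This advantage is lost as soon as one move is wrong. The checker rejects,
and the rejected strategy may win from no position at all. Yet nearly
correct strategies are a natural input. They may be certificates for an
earlier version of the model, the output of a faulty solver, lossy
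compressions of a strategy, or moves predicted by a learned
model~\cite{KMPR}.

Our main result (Theorem~\ref{thm:main}) is that the cost grows only
gradually with the number of wrong moves. For finite games with a bounded
number of priorities, a guess with $k$ wrong moves is repaired in time
$(k+1)\,m^{1+o(1)}$. Wrong moves are counted generously. We compare the
guess with the most favourable positional winning strategy, count only
along a single play of that strategy, and ignore all positions that lie on
none of its cycles. Thus $k$ can be $1$ when a constant fraction of the
moves is wrong. Up to a factor $m^{o(1)}$, the case $k=0$ costs as much as
checking, and the case $k=n$ matches the bound of~\cite{JL}. The output is
an ordinary positional certificate whatever the guess, so the trusted
checker need not change. If $k$ bounds the total number of wrong entries,
a second algorithm replaces $m^{o(1)}$ by a polylogarithmic factor and
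needs no dynamic data structures (Theorem~\ref{thm:total}).

Several earlier works come close to this question. Gaillard, Patrizi and
Perelli~\cite{GPP} ask for the least number of changes that makes a
strategy winning, and prove this NP-complete already for reachability
games. Sokolsky and Smolka~\cite{SS} update the result of model checking
after a change of the model, for alternation-free formulas. Mnich,
R\"oglin and R\"osner~\cite{MRR} solve games in which one player owns few
positions; there the positions that matter are given. Running times that
depend on the error of a prediction are known for other problems, such as
matching~\cite{DILMV}. For parity games, the quasi-polynomial bound
of~\cite{CJKLS} has recently been improved to a polynomial one.
Comin~\cite{Comin} derives the bound $O(m+n^{41})$ from work of OpenAI and
of Hajiaghayi and Mittal. We know of no earlier algorithm for parity games
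whose running time is bounded in terms of the errors of a guessed strategy.

In contrast to~\cite{GPP}, we do not look for the wrong moves, and the
strategy we return may be far from the guess. We start from the reduction
of parity games to safety games~\cite{BJW} by separating
automata~\cite{BC,CDFJLP}. That reduction needs an automaton sized for all
$n$ positions. Our observation is that the automaton need only run when
the player leaves the guess, and that the player can be left to declare
these moments. An automaton sized for $k$ positions then suffices. The
resulting game is still a parity game, but its odd cycles all follow the
guess, and we solve it with the recent algorithms for dynamic strongly
connected components~\cite{CKLMP,BCKLMPS}.

Two limitations should be stated. If the number of priorities is
unbounded, our bound is quasi-polynomial in $k$ and $d$, not polynomial.
Moreover, a small change of the model need not leave any winning strategy
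close to the old one; our hypothesis is about strategies, not models.

Sections~\ref{sec:syntax} and~\ref{sec:games} fix the notation and define
the distances between a guess and a certificate.
Section~\ref{sec:monitor} constructs the automaton.
Section~\ref{sec:repair} contains the repair algorithms.

\section{Syntax and Semantics}\label{sec:syntax}

Formulas are generated from variables $X$, propositions $P$ and actions
$a$ by
$$
\phi ::= X \mid P \mid \neg P \mid \may{a}\phi \mid [a]\phi \mid
\phi\wedge\phi \mid \phi\vee\phi \mid \mu X.\,\phi \mid \nu X.\,\phi .
$$
We consider closed formulas in which no variable is bound twice. They have
the usual fixpoint semantics~\cite{BS} over a finite labelled transition
system $T$ with state set $S$. As in~\cite{HR}, the transition relations
are total. We write $|T|$ for the number of states and transitions.

A formula is given together with a \emph{priority} $\Omega(X)\in\mathbb N$
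for each variable. It is odd if $X$ is bound by $\mu$ and even if $X$ is
bound by $\nu$, and $\Omega(X)\geq\Omega(Y)$ whenever $X$ is free in the
subformula that binds $Y$. The priorities can be chosen so that they
exceed the alternation depth by at most one.

Logarithms are binary, and running times refer to a random access machine
with words of logarithmic length.

\section{Parity Games}\label{sec:games}

A \emph{parity game} $G$ has a finite set $V=V_0\uplus V_1$ of positions,
owned by Player~0 and Player~1, a total relation of moves on $V$, and
priorities $\Omega:V\to\{0,\dots,2h\}$ with $h\geq1$. It has $n\geq2$
positions and $m\geq n$ moves. Player~0 wins an infinite play if the
largest priority occurring infinitely often is even. By a \emph{cycle} we
mean a nonempty closed walk; it is \emph{even} or \emph{odd} according to
its largest priority. A \emph{component} of a directed graph is a strongly
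connected component.

We describe everything for Player~0. To treat Player~1, exchange the
owners and add one to all priorities.

\subsection{Certificates and guesses}

A \emph{guess} is a partial function $\sigma$ on $V$ whose value, where
defined, is a successor of $v$ for $v\in V_0$ and the symbol $*$ for
$v\in V_1$. The graph $G_\sigma$ on $V$ has the edge $(v,\sigma(v))$ for
each $v\in V_0\cap\dom(\sigma)$, and all moves from
$V_1\cap\dom(\sigma)$.

A guess $\tau$ is a \emph{certificate} if all edges of $G_\tau$ end in
$\dom(\tau)$ and all cycles of $G_\tau$ are even. Certificates are the
partial winning strategies of~\cite{HR}. A \emph{play of $\tau$} is an
infinite path in $G_\tau$. Player~0 wins every such play. By positional
determinacy~\cite{EJ}, some certificate has the whole winning region of
Player~0 as its domain.

\begin{definition}
Let $\sigma$ be a guess and $\tau$ a certificate. A position
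$v\in V_0\cap\dom(\tau)$ is \emph{wrong} if $\sigma(v)$ is undefined or
differs from $\tau(v)$.
\begin{itemize}
\item $\dist(\sigma,\tau)$ is the number of positions at which the partial
functions $\sigma$ and $\tau$ differ, including those at which just one of
them is defined.
\item $\err(\sigma,\tau)$ is the largest number of distinct wrong
positions on a play of $\tau$.
\item $\rec(\sigma,\tau)$ is defined like $\err(\sigma,\tau)$, but counts
only wrong positions that lie on a cycle of $G_\tau$.
\end{itemize}
\end{definition}
Clearly $\rec\leq\err\leq\dist$.

\begin{example}
Take $t$ disjoint rings of Player~0 positions, a position of Player~1 with
a move into each ring, and a path of $t$ further Player~0 positions
leading to it. All these have priority~$2$. Give every Player~0 position
a second move, to a position of priority~$1$ whose only move is a loop.
Let $\tau$ be the certificate that is defined everywhere except at this
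sink. Let $\sigma$ agree with $\tau$, except that it moves to the sink
once in each ring and everywhere on the path. Then $\sigma$ wins nowhere,
and $\dist(\sigma,\tau)=2t$, $\err(\sigma,\tau)=t+1$ and
$\rec(\sigma,\tau)=1$.
\end{example}

Our algorithms first find strategies with memory. A \emph{lift} of $G$ is
a finite directed graph $D$ with a map $\pi$ from its nodes to $V$ that
sends edges to moves, subject to two conditions. A node $x$ with
$\pi(x)\in V_0$ has exactly one outgoing edge. A node $x$ with
$\pi(x)\in V_1$ has an outgoing edge over each move from $\pi(x)$. The
priority of $x$ is $\Omega(\pi(x))$. The next lemma is an algorithmic form
of the usual argument for positional determinacy.

\begin{lemma}\label{lem:project}
From a lift $D$ in which all cycles are even, a certificate with domain
$\pi(D)$ can be computed in time $O(h|D|+n)$.
\end{lemma}
\begin{proof}
We order the nodes of $D$ linearly. First arrange the components so that
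edges between different components lead from larger to smaller ones. In a
component that contains an edge, the largest priority is even. Make the
nodes of that priority the smallest of the component, and order the graph
induced by its other nodes recursively. Every level of the recursion
removes an even priority, so this takes time $O(h|D|)$.

Let $x_0,\dots,x_{l-1}$ be nodes such that each $x_i$ has an edge to some
$y_i\geq x_{i+1}$, with indices modulo $l$. We claim that their largest
priority is even. The component of $x_i$ is at least that of $y_i$, which
is at least that of $x_{i+1}$. Hence all $x_i$ and $y_i$ lie in one
component, and it contains an edge. If some $x_i$ has the largest priority
of this component, we are done. Otherwise no $y_i$ has it either, since
$y_i\geq x_{i+1}$, and the claim follows by induction along the recursion.

For $v\in\pi(D)$ let $x(v)$ be the least node over $v$. Let $\rho(v)$ be
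the projection of the successor of $x(v)$ if $v\in V_0$, and $*$
otherwise. For each edge $(v,w)$ of $G_\rho$, the node $x(v)$ has an edge
to a node $y$ over $w$. So $w\in\pi(D)$ and $y\geq x(w)$. By the claim,
all cycles of $G_\rho$ are even.\qed
\end{proof}

\subsection{Game-theoretic characterization}

The model checking game of $T$ and $\phi$ has positions $(s,\psi)$, where
$s\in S$ and $\psi$ is a subformula of $\phi$. Player~0 resolves
disjunctions and diamonds, and Player~1 resolves conjunctions and boxes.
A variable leads to the subformula that binds it. A fixpoint formula leads
to its body and carries the priority of its variable. A literal has a
loop, and has priority $0$ if it is true and $1$ if it is false. All other
positions have priority~$0$. The game has $O(|T||\phi|)$ moves.

\begin{theorem}[\cite{EJ,BS}]
The formula $\phi$ holds at $s$ if and only if Player~0 wins from
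$(s,\phi)$. Otherwise Player~1 wins from $(s,\phi)$.
\end{theorem}

\section{Monitoring a few positions}\label{sec:monitor}

\subsection{A separating automaton}

A \emph{trace} is a sequence $u_0\,p_1\,u_1\cdots p_l\,u_l$ of arbitrary
\emph{names} $u_i$ and \emph{letters} $p_i\in\{0,\dots,2h\}$. It is
\emph{even} if $\max(p_{i+1},\dots,p_{i'})$ is even whenever $i<i'$ and
$u_i=u_{i'}$.

We use a deterministic automaton $A(j,h)$, for $j,h\geq0$, that reads only
the letters. It \emph{fails} when a transition is undefined. The
construction is a version of the separating automata obtained from the
universal trees of~\cite{JL}; see~\cite{CDFJLP}. We include it for
completeness.

The automaton $A(j,0)$ has one state, with a loop on the letter $0$. For
$h\geq1$ define lists of automata by letting $L(-1,h)$ be empty and
$$
L(j,h) \;=\; L(j-1,h),\; A(j,h-1),\; L(j-1,h).
$$
The state set of $A(j,h)$ is the disjoint union of those of the members of
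$L(j,h)$. The automaton starts in the initial state of the first member,
and returns there on the letter $2h$. A letter below $2h-1$ is passed to
the current member. If that member fails, or if the letter is $2h-1$, then
$A(j,h)$ goes to the initial state of the next member. It fails if there
is no next member.

\begin{lemma}\label{lem:automaton}
The automaton $A(j,h)$ has at most $2^j\binom{j+h}{h}$ states.
\begin{enumerate}
\item[(a)] In an infinite run from any state, the largest letter that
occurs infinitely often is even.
\item[(b)] From its initial state, $A(j,h)$ does not fail on the letters
of an even trace with fewer than $2^{j+1}$ distinct names.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers of states satisfy $a(j,0)=1$ and
$a(j,h)=2a(j-1,h)+a(j,h-1)$, with $a(-1,h)=0$. The bound follows from
Pascal's rule. Claims (a) and (b) are trivial for $h=0$, and we use
induction on $h$.

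(a) If $2h$ occurs only finitely often, the run eventually stays in one
member of the list. From then on it is a run of that member on letters
below $2h-1$.

(b) We use a second induction, on $j$. The letter $2h$ restarts the
automaton, and factors of even traces are even. So we may assume that $2h$
does not occur. For $j\geq1$ the first part of the list behaves like
$A(j-1,h)$. Suppose that it fails on $p_i$. Then $u_0,\dots,u_i$ include
at least $2^j$ distinct names. For $j=0$ this holds with $i=0$. Now the
middle member $A(j,h-1)$ takes over. By induction it does not fail before
the next letter $2h-1$, say $p_{i'}$; if there is none, we are done. No
name occurs both before and after $p_{i'}$, since the largest letter
between the two occurrences would be $2h-1$. Hence fewer than $2^j$
distinct names occur after $p_{i'}$. For $j=0$ this is impossible, and for
$j\geq1$ the last part of the list does not fail.\qed
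\end{proof}

\subsection{Skipping and ticking}

Fix a \emph{budget} $k\geq0$, let $j=\lfloor\log(k+1)\rfloor$, and put
$$
B(k,h) \;=\; (k+1)\binom{\lfloor\log(k+1)\rfloor+h}{h}.
$$
Let $\delta$ be the transition function of $A(j,h)$ and $q_0$ its initial
state. A state of the \emph{monitor} is a pair $z=(q,p)$ of a state of
$A(j,h)$ and a priority. There are $M\leq(2h+1)B(k,h)$ such states, and
the initial one is $z_0=(q_0,0)$. On leaving a position $v$, the monitor
performs one of two operations:
\begin{eqnarray*}
\Skip((q,p),v) &=& (q,\;\max(p,\Omega(v))),\\
\Tick((q,p),v) &=& (\delta(q,\max(p,\Omega(v))),\;0).
\end{eqnarray*}
A tick is undefined if the automaton fails. The table of $\delta$ can be
computed in time $O(hM)$.

\begin{lemma}\label{lem:monitor}
\begin{enumerate}
\item[(a)] Suppose that the monitor runs around a cycle of $G$, ticks at
least once, and returns to the state in which it started. Then the cycle
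is even.
\item[(b)] Suppose that the monitor starts in $z_0$, follows a path of
$G_\tau$ for a certificate $\tau$, and ticks at no more than $k$ distinct
positions. Then all its ticks are defined.
\end{enumerate}
\end{lemma}
\begin{proof}
Every tick but the first passes to the automaton the largest priority seen
after the previous tick, up to and including the current position. For
(a), repeat the cycle forever and apply Lemma~\ref{lem:automaton}(a).

For (b), let $u_i$ be the position of the $i$-th tick, let $p_i$ be its
letter, and let $u_0$ be a new name. If $u_i=u_{i'}$ with $i<i'$, then
$\max(p_{i+1},\dots,p_{i'})$ is the largest priority on a cycle of
$G_\tau$. So the trace is even. It has at most $k+1<2^{j+1}$ names, and
Lemma~\ref{lem:automaton}(b) applies.\qed
\end{proof}

Both repair algorithms use a \emph{product} of $G$ and the monitor. Its
nodes are the pairs $(v,z)$, with the owner and priority of $v$. A move
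$(v,w)$ may give rise to a \emph{skip edge} from $(v,z)$ to
$(w,\Skip(z,v))$, and to a \emph{tick edge} from $(v,z)$ to
$(w,\Tick(z,v))$ if the tick is defined. By Lemma~\ref{lem:monitor}(a),
every cycle that contains a tick edge is even. Skip edges keep $q$ and do
not decrease $p$, so the monitor state is constant on a cycle of skip
edges.

\section{Computing winning strategies from a guess}\label{sec:repair}

In Sections~\ref{sec:err} and~\ref{sec:rec} we assume that $\sigma$ is
total. Completing it arbitrarily increases neither $\err$ nor $\rec$.
These two sections use the following result. The incremental case is due
to Chen et al.~\cite{CKLMP}, and the decremental case to van den Brand et
al.~\cite{BCKLMPS}.

\begin{theorem}[\cite{CKLMP,BCKLMPS}]\label{thm:scc}
Let a directed graph with at most $m$ nodes and edges undergo only edge
insertions, or only edge deletions. A deterministic algorithm maintains
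its components explicitly, by a label at each node, in total time
$m^{1+o(1)}$.
\end{theorem}

We apply this to graphs in which every edge has been subdivided, and keep
the list of nodes with each label. A node then lies on a cycle exactly if
its component is not a singleton. An edge joins two different components
exactly if its midpoint forms a singleton. All changes of these two
properties can be reported within the same total time.

\subsection{Few wrong moves on every play}\label{sec:err}

\begin{proposition}\label{prop:repair}
Given $G$, $\sigma$ and $k$, one can compute in time
$h^2B(k,h)\,m^{1+o(1)}$ a certificate whose domain includes $\dom(\tau)$
for every certificate $\tau$ with $\err(\sigma,\tau)\leq k$.
\end{proposition}
\begin{proof}
Form the product with budget $k$. It has skip edges for the edges of
$G_\sigma$, and tick edges for all moves from $V_0$. Thus Player~0 may
follow the guess for free, or make any move at the price of a tick.

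We compute a growing set of \emph{lost} nodes, initially empty. A node is
\emph{active} if all its tick edges lead to lost nodes. Nodes of Player~1
are always active, and an active node remains so. Apply the following
rules until nothing changes.
\begin{itemize}
\item[(L1)] An active node with a skip edge to a lost node is lost.
\item[(L2)] A node is lost if it has the largest priority on an odd cycle
that consists of active nodes and skip edges.
\end{itemize}

\emph{The remaining nodes yield a certificate.} Keep the nodes that are
not lost. At an inactive one, keep one tick edge to a node that is not
lost. At an active one, keep the skip edges; by (L1) they do not lead to
lost nodes. This is a lift of $G$. Its cycles with a tick edge are even.
Its other cycles consist of active nodes and skip edges, so they are even
by (L2). Lemma~\ref{lem:project} gives a certificate, and we return it.

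\emph{The domain is large enough.} Let $\err(\sigma,\tau)\leq k$. Let $Z$
consist of the nodes reachable from the nodes $(v,z_0)$ with
$v\in\dom(\tau)$ by taking the tick edge over $(v',\tau(v'))$ at each
wrong position $v'$, and skip edges elsewhere. Such a path projects to a
path of $G_\tau$ that contains at most $k$ distinct wrong positions. By
Lemma~\ref{lem:monitor}(b), the required tick edges all exist.

Suppose that $x$ is the first node of $Z$ to become lost. Until then,
every node of $Z$ over a wrong position is inactive, since it has a tick
edge into $Z$. So the skip edges of active nodes of $Z$ end in $Z$ and
project to edges of $G_\tau$. The first fact excludes (L1) for $x$. It
also shows that a cycle as in (L2) would stay in $Z$, and it would then
project to an odd cycle of $G_\tau$. Hence no node of $Z$ is lost, and the
domain includes $\dom(\tau)$.

\emph{Running time.} The product has at most $2Mm$ edges. With a counter
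of the remaining tick edges at each node, activation and rule (L1) take
total time $O(Mm)$. For (L2), consider a monitor state $z$ and an odd
priority $r$. Maintain the graph on the nodes $(v,z)$ with
$\Omega(v)\leq r$ whose edges are the skip edges, between these nodes,
that leave active nodes. It has at most $m$ edges and undergoes only
insertions. Rule (L2) applies to a node $(v,z)$ of priority $r$ exactly
when it lies on a cycle of this graph. There are $hM$ such graphs, so
Theorem~\ref{thm:scc} gives total time $hM\,m^{1+o(1)}$.
Lemma~\ref{lem:project} takes time $O(hMm)$.\qed
\end{proof}

\subsection{Wrong moves outside cycles are free}\label{sec:rec}

We now grow a certificate $\rho$ with domain $W$, starting from the empty
one. To state what the steps achieve, let $\tau$ be any certificate. By a
\emph{$\tau$-component} we mean a component of $G_\tau$ inside
$\dom(\tau)$. Its \emph{exits} are the positions outside it to which it
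has an edge. Its \emph{weight} is its number of wrong positions if it
contains an edge, and $0$ otherwise. A play can visit every position of
each component through which it passes. Therefore $\rec(\sigma,\tau)$ is
the largest total weight of the components met by a path of $G_\tau$.

\paragraph{Repairing relative to $W$.}
The procedure $\Repair(K)$ gives each position of $W$ priority $0$ and a
loop as its only move, adjusts $\sigma$ accordingly, and applies
Proposition~\ref{prop:repair} with budget $K$. It then extends $\rho$ by
the entries of the result outside $W$. This is again a certificate for
$G$, since no edge of $G_\rho$ leaves $W$ and so each cycle lies either
inside or outside $W$.

\begin{lemma}\label{lem:relative}
$\Repair(K)$ adds to $W$ every $\tau$-component that has at most $K$ wrong
positions and whose exits were in $W$ before the call.
\end{lemma}
\begin{proof}
For such a component $C$, take $\tau$ on $C\setminus W$ and the loops on
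$W$. This is a certificate for the modified game, with at most $K$ wrong
positions.\qed
\end{proof}

\paragraph{Closing $W$.}
Let $D$ be the subgraph of $G_\sigma$ induced by the current set
$V\setminus W$. The procedure $\Close$ applies two rules as long as
possible.
\begin{itemize}
\item[(C1)] If a position of $V_0\setminus W$ has a move into $W$, add it
to $\rho$ with this move.
\item[(C2)] If a component of $D$ has no outgoing edge in $D$ and contains
no odd cycle, add it to $\rho$ with the entries of $\sigma$.
\end{itemize}
Both rules keep $\rho$ a certificate.

\begin{lemma}\label{lem:close}
$\Close$ can be run in time $h\,m^{1+o(1)}$. When it stops, $W$ includes
every $\tau$-component of weight $0$ whose exits are in $W$.
\end{lemma}
\begin{proof}
Suppose that such a component $C$ is not included in the final $W$. If $C$
contains no edge, it is a single position whose edges in $G_\tau$ all lead
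into $W$. Then (C1) or (C2) applies, according to its owner. Otherwise
$\sigma$ and $\tau$ agree on $C$. Then no edge of $D$ leaves
$C\setminus W$, so this set includes a component of $D$ without outgoing
edges. Its cycles are cycles of $G_\tau$, and (C2) applies. Both cases
contradict termination.

Rule (C1) takes linear time in total. For (C2), apply
Theorem~\ref{thm:scc} to $D$ and, for each odd $r$, to its subgraph $D_r$
induced by the priorities at most $r$. These graphs only lose edges. Call
a position \emph{obstructed} if it has an edge to another component of
$D$, or if it has odd priority $r$ and lies on a cycle of $D_r$. Rule (C2)
applies exactly to the components without obstructed positions. Keep a
count of the obstructions at each position, and a count of the obstructed
positions in each component of $D$. Each deleted edge, changed label and
reported change costs constant time.\qed
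\end{proof}

\paragraph{Scheduling the calls.}
We interleave the two procedures in the pattern that underlies universal
trees~\cite{JL} and Parys's algorithm~\cite{Parys}:
$$
\Run(-1) = \Close, \qquad
\Run(j) = \Run(j-1);\ \Repair(2^{j+1}-1);\ \Run(j-1).
$$
Call $Z\subseteq\dom(\tau)$ \emph{closed} if no edge of $G_\tau$ leaves
it. A closed set is a union of $\tau$-components. For $v\in\dom(\tau)$,
let $\load_Z(v)$ be the largest total weight of the $\tau$-components
outside $Z$ that are met by a path of $G_\tau$ from $v$. The load is
constant on components, does not increase along edges, and vanishes on
$Z$.

\begin{lemma}\label{lem:run}
If $Z$ is closed and $Z\subseteq W$ before $\Run(j)$, then afterwards $W$
contains every $v\in\dom(\tau)$ with $\load_Z(v)<2^{j+1}$.
\end{lemma}
\begin{proof}
For $j=-1$, apply Lemma~\ref{lem:close} to the components of load $0$
outside $Z$, in reverse topological order.

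Let $j\geq0$. After the first recursive call, $W$ includes the closed set
$Z_1=\{v\mid\load_Z(v)<2^j\}$, which includes $Z$. Let $Z_2$ be obtained
from $Z_1$ by adding all $\tau$-components that have $\load_Z<2^{j+1}$ and
all exits in $Z_1$. Then $Z_2$ is closed. Each added component has weight
below $2^{j+1}$, or is a single position. So it has at most $2^{j+1}-1$
wrong positions. By Lemma~\ref{lem:relative}, we have $Z_2\subseteq W$
after the call of $\Repair$.

Let $v\notin Z_2$ satisfy $\load_Z(v)<2^{j+1}$. Consider a path from $v$,
and let $C$ be its last component outside $Z_2$. The load of $C$ is below
$2^{j+1}$, so $C$ has an exit $w\notin Z_1$, and $\load_Z(w)\geq2^j$.
Follow the given path to $C$, go on to $w$, and continue with a path that
attains $\load_Z(w)$. This shows that the components of the given path up
to and including $C$ have total weight below $2^j$. Hence
$\load_{Z_2}(v)<2^j$, and the second recursive call puts $v$ into
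$W$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a finite parity game with $m$ moves and priorities at most
$2h$. Given a guess $\sigma$ and $k\geq0$, one can compute
deterministically, in time
$$
h^3\,(k+1)\binom{\lfloor\log(k+1)\rfloor+h}{h}\,m^{1+o(1)},
$$
a certificate whose domain includes $\dom(\tau)$ for every certificate
$\tau$ with $\rec(\sigma,\tau)\leq k$.
\end{theorem}
\begin{proof}
We may assume $k\leq n$. Let $j=\lfloor\log(k+1)\rfloor$, so that
$k<2^{j+1}$, and execute $\Run(j)$ from the empty certificate. Correctness
is Lemma~\ref{lem:run} with $Z=\emptyset$.

There are $2^{j+1}$ calls of $\Close$. For $0\leq i\leq j$ there are
$2^{j-i}$ calls of $\Repair(2^{i+1}-1)$, and
$$
2^{j-i}B(2^{i+1}-1,h) \;=\; 2^{j+1}\binom{i+1+h}{h}
\;\leq\; 2(h+1)\,B(k,h).
$$
The bound follows from Proposition~\ref{prop:repair} and
Lemma~\ref{lem:close}, since the factor $j+1=O(\log m)$ is absorbed by
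$m^{o(1)}$.\qed
\end{proof}

For fixed $h$ the binomial coefficient is $O(\log^h m)$, and the time is
$(k+1)\,m^{1+o(1)}$. In general
$\binom{j+h}{h}\leq(1+x)^h(1+1/x)^j$ for every $x>0$. So if $h=O(\log m)$,
then for each $\epsilon>0$ the time is $O((k+1)^c\,m^{1+\epsilon})$, where
$c$ depends on $\epsilon$ and on the constant bounding $h/\log m$.

\begin{corollary}
Fix a bound on the priorities of $\phi$, and let a guess be given for each
player in the model checking game of $T$ and $\phi$. In both statements
below, $\rec$ refers to the guess for the player in question, and $k$ need
not be known.
\begin{enumerate}
\item[(a)] Suppose that the winner of a given position $(s,\phi)$ has a
certificate with $\rec\leq k$ whose domain contains $(s,\phi)$. Then one
can decide whether $\phi$ holds at $s$, and produce a certificate for the
answer, in time $(k+1)(|T||\phi|)^{1+o(1)}$.
\item[(b)] Suppose that each player has a certificate with $\rec\leq k$
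whose domain is that player's winning region. Then both regions, with
certificates, can be computed within the same bound.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to both players with budgets $0,1,3,7,\dots$
Stop when the two domains cover $(s,\phi)$ in case (a), or all positions
in case (b). The outputs are certificates, so the answer is correct. The
last budget is at most $2k$, and the running times form a geometric
sum.\qed
\end{proof}

\subsection{Few wrong entries in total}

If $\dist(\sigma,\tau)\leq k$, then at most $k$ positions meet all odd
cycles of $G_\sigma$. We compute a slightly larger set with this property
and let the monitor tick there as well. The product then has no odd
cycles, so it is a safety game.

The set is found by the region growing method for directed feedback
sets~\cite{Seymour,ENSS}, combined with iterative reweighting~\cite{BG}.
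We give a proof because we need the running time.

\begin{lemma}\label{lem:hit}
Let $D$ be a directed graph with at most $n$ nodes and $m\geq n\geq2$
edges, some of whose nodes are \emph{terminals}, and let $k\geq1$. In time
$O(km\log^2n)$ one can either find $O(k\log^2n)$ nodes that meet every
cycle through a terminal, or establish that no $k$ nodes do so.
\end{lemma}
\begin{proof}
Put $R=\lfloor n/(8k)\rfloor$. If $R<\log(2n)$, then $n=O(k\log n)$ and we
return all nodes. Otherwise put $\epsilon=\log(2n)/R$. Then
$\epsilon\leq1$, $\epsilon n=O(k\log n)$ and $(1+\epsilon)^R\geq2n$.

\emph{Reweighting.} Every node $v$ has a weight $w(v)$, initially $1$; let
$w^*$ be the total. In each round, replace each $v$ by a directed path of
$\lceil nw(v)/w^*\rceil$ nodes, whose first node is a terminal if $v$ is.
The resulting graph $D'$ has at most $2n$ nodes and $m+n$ edges. The
subroutine below takes time $O(m\log n)$ and finds in $D'$ either
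\begin{itemize}
\item[(i)] a simple cycle of length at most $2R$ through a terminal, or
\item[(ii)] $O(\epsilon n\log n)$ nodes that meet all cycles through a
terminal.
\end{itemize}
In case (ii) we return the corresponding nodes of $D$. In case (i) the
corresponding cycle of $D$ has weight at most $w^*/(4k)$, and we double
the weights on it. Suppose that $k$ nodes meet all cycles through a
terminal. After $t$ doublings one of them has weight at least $2^{t/k}$,
whereas $w^*\leq n(1+1/(4k))^t\leq n2^{t/(2k)}$. Hence $t\leq2k\log n$,
and we may report failure once this bound is exceeded. The weights stay
polynomial in $n$.

\emph{The subroutine.} We delete nodes and edges from $D'$, and collect
the deleted nodes in a set $F$. Every cycle will either meet $F$ or
survive. We also keep the surviving nodes partitioned into \emph{parts}
with no edges between them; initially there is one part.

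While there is a terminal $v$ with an incident edge, run a forward and a
backward breadth-first search from $v$. In each step, both searches scan
one edge. The node $v$ counts as discovered by both. A search \emph{ends}
as soon as it has scanned all edges of the nodes in its ball $X$ of some
radius $i$, and the next layer $Y$ satisfies $|Y|\leq\epsilon|X|$. Since
$(1+\epsilon)^R\geq2n$, this happens for some $i<R$.

If a search scans an edge to a node discovered by the other, we have a
closed walk of length at most $2R$ through $v$, which gives (i). Otherwise
stop both searches when one ends. By symmetry, let it be the forward one.
Move $Y$ to $F$, delete the edges that enter $X$ from outside, and make
$X$ a part of its own. A cycle that meets $X$ and avoids $Y$ stays inside
$X$, so the invariant is preserved.

Suppose that the searches ran for $t$ steps. At most $t$ edges lie inside
$X$. None of the $t$ edges scanned by the backward search lies inside $X$,
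since its source would have been discovered by both searches. So $X$ has
at most half as many edges as the part from which it was cut. Hence each
node and each edge belongs to $O(\log n)$ balls, and
$|F|=O(\epsilon n\log n)$. Apart from a constant, the work for one ball is
proportional to the number of edges inside it or deleted with it. The
total time is therefore $O(m\log n)$. At the end no surviving terminal has
an incident edge, so $F$ is as in (ii).\qed
\end{proof}

\begin{theorem}\label{thm:total}
Fix $h$. Given a finite parity game with priorities at most $2h$, a guess
$\sigma$ and $k\geq1$, one can compute deterministically, in time
$O(km\log^{h+2}n)$, a certificate whose domain includes $\dom(\tau)$ for
every certificate $\tau$ with $\dist(\sigma,\tau)\leq k$.
\end{theorem}
\begin{proof}
We may assume $k\leq n$. For such a $\tau$, let $K$ be the set of
positions at which $\sigma$ and $\tau$ differ. A cycle of $G_\sigma$ that
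avoids $K$ is a cycle of $G_\tau$, so $K$ meets all odd cycles of
$G_\sigma$.

For each odd $r$, apply Lemma~\ref{lem:hit} to the subgraph of $G_\sigma$
induced by the priorities at most $r$, with the positions of priority $r$
as terminals. If one of these calls fails, there is no such $\tau$, and we
return the empty certificate. Otherwise the union $F$ of the results meets
all odd cycles of $G_\sigma$, and $|F|=O(k\log^2n)$.

Form the product with budget $k+|F|$. It has skip edges for the edges of
$G_\sigma$ that leave positions in $\dom(\sigma)\setminus F$. It has tick
edges for all moves from $V_0\cup F\cup(V\setminus\dom(\sigma))$. A cycle
of skip edges projects to a cycle of $G_\sigma$ that avoids $F$. Therefore
all cycles of the product are even.

Repeatedly delete every node without outgoing edges, and every node of
Player~1 that had an edge to a deleted node. Then keep one edge at each
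remaining node of Player~0. The result is a lift, and we return the
certificate given by Lemma~\ref{lem:project}.

To see that its domain includes $\dom(\tau)$, start from $(v,z_0)$ with
$v\in\dom(\tau)$ and follow the edges of $G_\tau$, ticking exactly at the
positions in $F\cup K$. Outside $F\cup K$ the skip edges exist, since
$\sigma$ and $\tau$ agree there. A position of $K\cap V_1\cap\dom(\tau)$
lies outside $\dom(\sigma)$, so ticking is allowed wherever it is needed.
By Lemma~\ref{lem:monitor}(b), the ticks are defined. Thus every node
reached in this way has an edge to another such node, and at a node of
Player~1 all edges are of this kind. So none of these nodes is deleted.

Computing $F$ takes time $O(km\log^2n)$. The monitor has
$M=O(k\log^{h+2}n)$ states, and the remaining steps take time
$O(Mm)$.\qed
\end{proof}

We remark on what further progress would require. With an arbitrary guess
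and $k=n$, Theorem~\ref{thm:main} solves the game. A smaller exponent of
$k$, valid for all $k$, would therefore solve sparse games with a bounded
number of priorities in time $O(n^{2-\epsilon})$. For unbounded $h$, the
lower bound of~\cite{CDFJLP} on separating automata indicates that a
smaller monitor cannot make the dependence on $k$ and $h$ polynomial. We
leave open whether time $(kh)^{O(1)}m^{1+o(1)}$ can be reached by other
means.

\end{document}
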